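# Strategic Random Networks At and Beyond the Threshold

Claude

*Autonomous unpublished manuscript*

## Critical Scaling and Multiple High-Intensity Equilibria

**Abstract.** In the network formation game of Golub and Livne, expected degrees jump from a constant to order $\sqrt n$ when the value of friends of friends passes a threshold. We strengthen this theorem when link probabilities are products of efforts, friends are worth more than friends of friends, and inverse costs are i.i.d. with finite mean. In large populations every nontrivial equilibrium is symmetric. At the threshold there is a third regime, with degrees of order $n^{1/3}$ if inverse costs have a finite third moment. Power-law tails of index in $(2,3]$ give explicit smaller orders. Above the threshold we identify the exact set of limiting degree profiles, for all but countably many values of friends of friends. The limit is unique with at most two cost types. With $m\ge3$ types there can be at least $2m-3$ limits, which refutes the uniqueness claim of the original paper.

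---

How large can the effect of a small improvement in social networking technology be? Golub and Livne (2010a), henceforth GL, study $n$ strangers who choose how much to socialize, earning $v_1$ per friend and $v_2<v_1$ per friend of a friend. Their main theorem says that expected degrees in the symmetric equilibrium stay bounded if $v_2$ is below a threshold $\tau$, and grow like $\sqrt n$ if it is above. They extend this to finitely many cost types, where they also assert that equilibrium is asymptotically unique. Their theorems do not cover the transition itself, asymmetric equilibria, or the unbounded type distributions needed for power-law degrees.

We address all three. We work in GL's heterogeneous model, where the probability of a link is the product of two efforts. An agent's *sociability* $S$, the inverse of her cost coefficient, may have any distribution with finite mean. Symmetry need not be assumed: for large $n$ it holds in every equilibrium in which anyone socializes.

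Our first main result describes the transition at $\tau=\mathbb E[S]/\mathbb E[S^2]$, when $0<\tau<v_1$. If $\mathbb E[S^3]<\infty$, a single cubic equation gives expected degrees to leading order, however fast or slowly $v_2$ approaches $\tau$. At $v_2=\tau$ they are of order $n^{1/3}$. Heavy tails change this rate, as Table 1 shows.

| | Low intensity | Critical | High intensity |
|---|---|---|---|
| Value of friends of friends | $v_2<\tau$ | $v_2=\tau$ | $v_2>\tau$ |
| Order of degree, $\mathbb E[S^3]<\infty$ | $1$ | $n^{1/3}$ | $\sqrt n$ |
| Order of degree, $\beta=3$ | $1$ | $(n/\log n)^{1/3}$ | $\sqrt n$ |
| Order of degree, $2<\beta<3$ | $1$ | $n^{1-2/\beta}$ | $\sqrt n$ |
| Unique limit? | yes | yes | not always |

*Table 1: The three regimes. Rows involving $\beta$ assume $\mathbb P(S>s)\sim Cs^{-\beta}$.*

Our second main result concerns the high-intensity regime. We reduce its limiting equilibrium conditions to one scalar equation. For all but countably many $v_2$, every root of that equation is a limit of equilibria of the finite games. With at most two types there is one root. With three or more widely dispersed types there can be several. The limits are then ranked by welfare, and those with more unequal degrees are better ex ante.

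Section 1 reviews earlier work and Section 2 sets up the game. Section 3 states the results for equal costs, and Section 4 treats the general case. Section 5 turns to welfare, and Section 6 lists what remains open. Proofs are in the appendix.

## 1 Related Literature

The closest results are Theorems 2 and 5 of GL. The model, the threshold $\mathbb E[S]/\mathbb E[S^2]$, and the two off-threshold growth rates for finitely many types are theirs. Their appendix also derives a necessary condition for high-intensity limits. After a change of variables it is our equation (1) together with $V(\lambda)=v_2$, and their Lemma 1 is the finite-type case of our inequality $V>\tau$. They do not examine how many solutions this condition has, which is where their uniqueness claim fails.

A later version (Golub and Livne, 2010b) has a second stage in which agents meet friends of friends. Its abstract reports that sparse and thick equilibria can both occur below a threshold. The multiplicity found here is in the original game and above the threshold, among equilibria whose degrees are all of order $\sqrt n$.

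Untargeted socializing goes back to Cabrales, Calvó-Armengol, and Zenou (2011), and the resulting graphs are of the kind studied by Chung and Lu (2002). Arieli, Baumann, and Hann-Caruthers (2025) obtain random graphs from symmetric mixed equilibria of an anonymous connections model. Dasaratha (2023) dispenses with symmetry in a game among innovating firms. His equilibria are critical for the emergence of a giant component, whereas our critical regime has diverging degrees.

Two mathematical precedents should be noted. Our uniqueness proof for equation (1) uses concavity in the square of the unknown. This "hidden convexity" idea is associated with the uniqueness theorems of Brezis and Oswald (1986) and Díaz and Saá (1987); see Brasco and Franzina (2014). A third-moment condition also separates the scaling laws for component sizes in critical inhomogeneous random graphs (van der Hofstad, 2013), where the weights are exogenous.

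## 2 The Environment

**Basics.** There are $n\ge4$ agents. Each privately observes her sociability $s_i\in(0,\infty)$. Sociabilities are independent copies of a random variable $S$ whose law does not depend on $n$. Write $\mu_k=\mathbb E[S^k]$. We assume throughout that $\mu_1<\infty$, and set
$$\tau=\mu_1/\mu_2,$$
with $\tau=0$ if $\mu_2=\infty$.

**Timing.** Agents simultaneously pick intensities $x_i\in[0,1]$. Each pair $\{i,j\}$ is then linked independently with probability $x_ix_j$.

**Preferences.** Agent $i$ maximizes the expectation, given $s_i$, of
$$v_1\,\#\{\text{agents at distance }1\}+v_2\,\#\{\text{agents at distance }2\}-\frac1{2s_i}\Big(\sum_{j\ne i}x_ix_j\Big)^2 .$$
The value $v_1$ is fixed. We allow $v_2\in[0,v_1)$ to depend on $n$, and assume throughout that
$$v_2\to\bar v<v_1 .$$

**Comments on the Modeling Assumptions.** An *equilibrium* is a Bayesian Nash equilibrium, possibly mixed or asymmetric, in which every type $s\in(0,\infty)$ best-responds. It is *nontrivial* if some agent's intensity is positive with positive probability. In a symmetric equilibrium, $F_n(s)$ denotes the expected number of friends of type $s$.

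GL also use the product technology for heterogeneous agents. For homogeneous agents they allow other technologies, but their first-order condition for the symmetric linking probability does not depend on the technology. The formulas of the next section therefore also describe the solution of that condition.

## 3 Homogeneous Agents

**Theorem 1.** *Let all agents have cost coefficient $c=1/S$. Along any sequence of nontrivial equilibria, play is symmetric for large $n$, and the expected degree $F_n$ behaves as follows.*

1. *If $\bar v<c$, then $F_n\to v_1/(c-\bar v)$.*
2. *If $\bar v=c$, then $F_n$ is asymptotic to the positive root $F$ of*
$$cF^3/n-(v_2-c)F=v_1.$$
*In particular, $F_n\sim(v_1n/c)^{1/3}$ when $v_2=c$.*
3. *If $\bar v>c$, then $F_n\sim\sqrt{n\log(\bar v/c)}$.*

For symmetric equilibria and fixed $v_2$, parts 1 and 3 are GL's main theorem. Part 2 has a simple interpretation. An extra friend costs about $cF$ and brings about $F(1-F^2/n)$ new friends of friends, the correction coming from overlapping neighborhoods. At $v_2=c$ the leading terms cancel, so the direct benefit $v_1$ must balance the overlap loss $cF^3/n$.

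## 4 Heterogeneous Agents

### 4.1 Equilibrium

**Theorem 2.** *A nontrivial symmetric equilibrium exists for every $n$. Every nontrivial equilibrium is pure and strict, and all its intensities are positive. For all sufficiently large $n$, every nontrivial equilibrium is symmetric.*

GL outline a fixed-point proof of existence for finitely many types. We complete that argument and extend it to our setting.

### 4.2 Asymptotic Results

High-intensity limits are described by the following equation for a function $y:(0,\infty)\to(0,\infty)$, with a parameter $\lambda>0$:
$$y(s)=\lambda s\,\mathbb E\big[y(S)e^{-y(s)y(S)}\big]\qquad\text{for all }s>0.\tag{1}$$

**Proposition 1.** *Equation (1) has a solution if and only if $\lambda>1/\mu_1$. The solution $y_\lambda$ is unique and satisfies $y_\lambda(s)^2\le\lambda s$. The function*
$$V(\lambda)=\lambda\,\frac{\mathbb E[y_\lambda(S)]^2}{\mathbb E[y_\lambda(S)^2]}$$
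*is continuous and strictly greater than $\tau$. It tends to $\tau$ as $\lambda\downarrow1/\mu_1$, and to $\infty$ as $\lambda\to\infty$.*

Say that $V$ *crosses* $\bar v$ at $\lambda$ if $V-\bar v$ takes both signs in every neighborhood of $\lambda$.

**Theorem 3.** *Consider any sequence of nontrivial equilibria.*

1. *If $\bar v<\tau$, then $F_n(s)\to v_1s/(1-\bar v/\tau)$ for every $s$.*
2. *If $\bar v=\tau>0$, then $F_n(s)\to\infty$, $F_n(s)=o(\sqrt n)$, and $F_n(s)/F_n(1)\to s$ for every $s$.*
3. *If $\bar v>\tau$, then every subsequence has a further subsequence along which*
$$F_n(s)/\sqrt n\to\sqrt{\bar v/\lambda}\;y_\lambda(s)\qquad\text{for every }s,\tag{2}$$
*where $\lambda$ is a root of $V(\lambda)=\bar v$.*

*Conversely, if $V$ crosses $\bar v$ at $\lambda$, then some sequence of equilibria, defined for all large $n$, satisfies (2). For all but countably many $\bar v>\tau$, every root is a crossing, so the limits are exactly those given by the roots.*

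The low-intensity formula printed in GL's Theorem 5 lacks a factor $\mu_1$. The intensities computed in their proof agree with part 1.

When $\mu_2=\infty$, any fixed positive $v_2$ puts the network in the high-intensity regime. That regime also compresses differences between agents. Limiting degrees are proportional to $s$ in parts 1 and 2, whereas the profile in (2) is at most $\sqrt{\bar vs}$.

### 4.3 The Critical Regime

**Theorem 4.** *Let $\bar v=\tau>0$ and put $\delta_n=v_2/\tau-1$. Along any sequence of nontrivial equilibria, the following hold for every $s$.*

1. *If $\mu_3<\infty$, then $F_n(s)\sim sf_n^*$, where $f_n^*$ is the unique positive root of*
$$\kappa f^3/n-\delta_nf=v_1,\qquad \kappa=\frac{\mu_2(2\mu_1\mu_3-\mu_2^2)}{\mu_1^4}.$$
2. *Suppose $\mathbb P(S>t)\sim Ct^{-\beta}$ with $C>0$ and $2<\beta<3$. Put $\omega_n=n^{1-2/\beta}$. If $\delta_n\omega_n\to\theta\in\mathbb R$, then $F_n(s)\sim su\,\omega_n$, where $u$ is the unique positive root of*
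$$\frac{2C}{(\beta-2)\mu_2\mu_1^{\beta/2-1}}\,u^{\beta/2}-\theta u=v_1 .$$
3. *Suppose $\mathbb P(S>t)\sim Ct^{-3}$ with $C>0$. Put $\omega_n=(n/\log n)^{1/3}$. If $\delta_n\omega_n\to\theta\in\mathbb R$, then $F_n(s)\sim su\,\omega_n$, where $u$ is the unique positive root of*
$$\frac{2C\mu_2}{\mu_1^3}\,u^3-\theta u=v_1 .$$

Two different forces limit socializing here. In parts 1 and 3 it is the overlap of neighborhoods. In part 2 overlap is negligible, and the limit comes from the most sociable agents reaching the bound $x_i\le1$.

### 4.4 Multiple Equilibria

If $w$ is the limiting profile in (2), then
$$\lambda/\bar v=\mathbb E[w(S)^2]\big/\mathbb E[w(S)]^2 .$$
Distinct roots therefore give distinct limits, and a larger root means a larger coefficient of variation of expected degrees.

**Theorem 5.**

1. *If $S$ takes at most two values, then $V$ is strictly increasing. For each $\bar v>\tau$, all sequences of nontrivial equilibria therefore have the same limit (2).*
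2. *For every $m\ge3$ there are a distribution of $S$ on $m$ points and a fixed $v_2>\tau$ such that, for any $v_1>v_2$, there are at least $2m-3$ sequences of strict symmetric equilibria with pairwise distinct limits (2).*

Thus three is the smallest number of types for which GL's claim of asymptotic uniqueness fails. The source of multiplicity is a feedback effect. Dispersion in degrees makes a typical friend better connected, which encourages socializing. In our examples a rare and very sociable type responds most strongly, which raises dispersion further.

## 5 Extensions

### 5.1 Ranking the Equilibria

Let $W_n$ be an agent's ex ante expected payoff when all agents use a common strategy.

**Proposition 2.** *Let $\bar v>\tau$. Along equilibria satisfying (2), $W_n/n\to\bar v\,\Omega(\lambda)$, where $\Omega$ is strictly increasing and depends only on the law of $S$.*

Among coexisting limits, then, the one with more dispersed degrees yields higher welfare.

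### 5.2 Efficient Socializing

For homogeneous agents, GL show that a planner's threshold is half the equilibrium threshold. With heterogeneity, the planner's threshold depends only on $c_{\min}$, the essential infimum of $1/S$. Note that $c_{\min}\le\tau$.

**Proposition 3.** *Fix $v_2$, and let $W_n^*$ be the supremum of $W_n$ over all common pure strategies. Then $W_n^*$ is bounded if $v_2<c_{\min}/2$, and is of order $n$ if $v_2>c_{\min}/2$. If $c_{\min}/2<v_2<\tau$, every nontrivial equilibrium attains only a fraction $O(1/n)$ of $W_n^*$.*

If $S$ is unbounded, this range of extreme inefficiency includes every positive $v_2$ below $\tau$.

## 6 Concluding Remarks

Several cases are not covered: infinite mean sociability, $v_2\to0$ when $\tau=0$, and critical rates for $\mu_3=\infty$ beyond the tails and windows of Theorem 4. We also do not decide whether roots at which $V$ merely touches $\bar v$ are limits of equilibria, or whether more than $2m-3$ limits can occur. Our examples of multiplicity use very dispersed costs, and it would be useful to know how much dispersion is needed.

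## Appendix

Put $N=n-2$. For a function $z$ of the type, $Z$ denotes $z(S)$ and $Z'$ an independent copy, and likewise for other letters. We use the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

**Regular Functions.** Call $z:(0,\infty)\to[0,\infty)$ *regular* if $z(s)$ is nondecreasing and $z(s)/s$ is nonincreasing. Then $z(1)\min(1,s)\le z(s)\le z(1)\max(1,s)$. So either $z\equiv0$, or $z$ is positive and
$$C_0^{-1}\min(1,s)\le z(s)/\mathbb EZ\le C_0\max(1,s),\tag{3}$$
where $C_0$ depends only on the law of $S$.

Regular functions with $z(1)$ bounded by a given constant are locally equi-Lipschitz. They form a compact convex set under locally uniform convergence, which on this set coincides with pointwise convergence.

Let $G$ be positive, continuous and nonincreasing, and let $L\in(0,\infty]$. The equation
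$$z=\min\{L,\,sG(z)\}\tag{4}$$
has a unique solution $z(s)$, which is positive and regular. The difference of the two sides of (4) increases with slope at least one. Hence solutions converge whenever $L$ converges and $G$ converges pointwise to another such function.

Finally, suppose $\mu_2<\infty$ and $\rho$ is nonincreasing with values in $(0,1]$. Then
$$\tau\,\mathbb E[S^2\rho(S)^2]\le\tau\,\mathbb E[S^2\rho(S)]\le\mathbb E[S\rho(S)],\tag{5}$$
since $S$ and $\rho(S)$ have nonpositive covariance under the size-biased law of $S$.

**Payoffs and Best Responses.** Fix any profile, possibly mixed. Let $X_k$ be agent $k$'s random intensity and $q_k=\mathbb EX_k^2$. Suppose $i$ plays $x$. Conditional on $X_k$, the probability that $k$ is not within distance two of $i$ is $\Pi_{ik}(xX_k)$, where
$$\Pi_{ik}(w)=(1-w)\prod_{l\ne i,k}(1-q_lw).$$
Her expected benefit from $k$ is therefore $\mathbb E\,g_{ik}(xX_k)$, where
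$$g_{ik}(w)=(v_1-v_2)w+v_2\big(1-\Pi_{ik}(w)\big).$$
The derivatives of $\Pi_{ik}$ alternate in sign on $[0,1]$. Thus $\psi_{ik}=g_{ik}'$ is nonincreasing and convex there, and
$$v_1-v_2\le\psi_{ik}(w)\le\psi_{ik}(0)=v_1+v_2\sum_{l\ne i,k}q_l,\qquad w\psi_{ik}(w)\le g_{ik}(w)\le v_1.\tag{6}$$
Define
$$B_i(x)=\sum_{k\ne i}\mathbb E[X_k\psi_{ik}(xX_k)],\qquad D_i=\mathbb E\Big[\Big(\sum_{k\ne i}X_k\Big)^2\Big],\qquad T_i=\sum_{k\ne i}\mathbb EX_k .$$
The marginal payoff of type $s$ is $B_i(x)-xD_i/s$. If $T_i>0$, her payoff is strictly concave, and her unique best response solves
$$x_i(s)=\min\{1,\,sB_i(x_i(s))/D_i\}.\tag{7}$$
It is positive and regular. Since $T_i^2\le D_i\le T_i^2+T_i$, the bounds (6) give
$$x_i(s)\ge\min\Big\{1,\frac{s(v_1-v_2)}{1+T_i}\Big\},\qquad x_i(s)^2D_i\le(n-1)v_1s.\tag{8}$$

**Proof of Theorem 1.** This is a special case of Theorems 2–4, proved below. For $S=1/c$ we have $\tau=c$, $y_\lambda(1/c)^2=\log(\lambda/c)$, $V(\lambda)=\lambda$ and $\kappa=c^{-2}$. For part 2, substitute $f=cF$ in Theorem 4(1). ∎

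**Proof of Theorem 2.** Consider the regular functions with $\min\{1,s(v_1-v_2)/n\}\le x(s)\le1$. By (7) and (8), the best response to a common strategy maps this compact convex set continuously into itself. A fixed point is a nontrivial symmetric equilibrium.

In any nontrivial equilibrium, some agent has $\mathbb EX_k>0$. Every other agent then has a unique, positive best response at every type, and hence so does $k$.

It remains to prove symmetry. Let $T=\sum_k\mathbb EX_k$. By (8),
$$T(1+T)\ge n\,\mathbb E\min\{1,S(v_1-v_2)\},$$
so $T\to\infty$ uniformly over nontrivial equilibria. Fix $i\neq j$ and put $\Delta=\mathbb E|x_i(S)-x_j(S)|\le1$. Then $|q_i-q_j|\le2\Delta$. We compare $B_i(x)$ and $B_j(x)$ term by term.

First, $\psi_{ij}=\psi_{ji}$. The derivative of $z\mapsto z\psi_{ij}(xz)$ is $\psi_{ij}(w)+w\psi_{ij}'(w)$ at $w=xz$. Convexity gives $0\le-w\psi_{ij}'(w)\le\psi_{ij}(0)$, so this derivative is at most $\psi_{ij}(0)\le v_1+v_2T$ in absolute value. The $j$-term of $B_i$ and the $i$-term of $B_j$ thus differ by at most $(v_1+v_2T)\Delta$.

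Second, for $k\ne i,j$ let $\Pi(w)=(1-w)\prod_{l\ne i,j,k}(1-q_lw)$. Then
$$\psi_{ik}-\psi_{jk}=v_2(q_j-q_i)(w\Pi)',$$
and $|(w\Pi)'|\le1$ by the same convexity argument. These terms contribute at most $2v_2T\Delta$ in total. Expanding the squares in $D_i$ and $D_j$ as well, we obtain
$$|B_i(x)-B_j(x)|\le(v_1+3v_2T)\Delta,\qquad|D_i-D_j|\le2(1+T)\Delta .$$

Now $B_i,B_j\ge(v_1-v_2)(T-1)$ and $D_i,D_j\ge(T-1)^2$. So for large $n$ the ratio of $B_i(x)/D_i$ to $B_j(x)/D_j$ lies in $[e^{-K\Delta},e^{K\Delta}]$, where $K$ does not depend on $n,i,j,x$ or the equilibrium. If $x_i(s)>x_j(s)$, then $x_j(s)<1$, and (7) gives
$$x_i(s)\le sB_i(x_j(s))/D_i\le e^{K\Delta}x_j(s).$$
The same holds with $i$ and $j$ exchanged, so
$$|\log x_i(s)-\log x_j(s)|\le K\Delta\qquad\text{for all }s.\tag{9}$$

Let $\nu=\max_k\mathbb EX_k$. Applying (9) to all pairs gives $\nu\le e^KT/n$, while (8) gives $\nu^2\le nv_1\mu_1/(T-1)^2$. Together these imply $\nu^4=O(1/n)$. By (9) again,
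$$\Delta\le K\Delta\,\mathbb E\max\{x_i(S),x_j(S)\}\le2K\nu\Delta .$$
For large $n$ this forces $\Delta=0$, and then $x_i=x_j$ everywhere by (9). ∎

**Proof of Proposition 1.** For a positive regular $y$, let $\Phi(y,\lambda)$ be the solution of $z=\lambda s\,\mathbb E[Ye^{-zY}]$. This equation has the form (4). So $\Phi$ is continuous, and its values are positive and regular. They satisfy $z(s)^2\le\lambda s$, because $ue^{-u}\le1$.

**Lemma 1.** *Let $I\subset(1/\mu_1,\infty)$ be a compact interval and let $\Lambda\ge\max I$. There is $\eta>0$ such that the compact convex set*
$$\mathcal K_\eta=\{y\text{ regular}:\ y(s)^2\le\Lambda s\text{ for all }s,\ \mathbb EY\ge\eta\}$$
*is nonempty, and $\mathbb E[\Phi(y,\lambda)(S)]>\eta$ on $\mathcal K_\eta\times I$.*

*Proof.* Take positive regular $y_k$ with $\mathbb EY_k\to0$, and $\lambda_k\in I$. Then $y_k$ and $z_k=\Phi(y_k,\lambda_k)$ tend to zero pointwise. By (3) and dominated convergence,
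$$\mathbb E[Y_ke^{-z_k(s)Y_k}]/\mathbb EY_k\to1\qquad\text{for each }s.$$
Fatou's lemma gives $\liminf\mathbb EZ_k/\mathbb EY_k\ge\mu_1\min I>1$. So there is $\eta_0>0$ such that $z=\Phi(y,\lambda)$ has $\mathbb EZ>\mathbb EY$ whenever $0<\mathbb EY\le\eta_0$ and $\lambda\in I$. We may take $\eta_0$ so small that $\mathcal K_{\eta_0}$ is nonempty. On $\mathcal K_{\eta_0}\times I$, the mean $\mathbb EZ$ has a positive minimum $\eta_1$. Any positive $\eta<\min(\eta_0,\eta_1)$ works. ∎

*Existence.* For $\lambda>1/\mu_1$, the lemma shows that $\Phi(\cdot,\lambda)$ maps $\mathcal K_\eta$ into itself. Its fixed point solves (1).

*Necessity, and $V>\tau$.* Any solution of (1) has $y(s)^2\le\lambda s$, and is then regular by (4). Put $\rho(s)=\mathbb E[Ye^{-y(s)Y}]/\mathbb EY$, a nonincreasing function with values in $(0,1)$. From $y(s)=\lambda s\rho(s)\,\mathbb EY$ we get
$$\lambda\,\mathbb E[S\rho(S)]=1,\qquad V(\lambda)=\frac{\mathbb E[S\rho(S)]}{\mathbb E[S^2\rho(S)^2]}.\tag{10}$$
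Hence $\lambda>1/\mu_1$. If $\mu_2<\infty$, the first inequality in (5) is strict, so $V(\lambda)>\tau$. If $\mu_2=\infty$, then $V(\lambda)>0=\tau$.

*Uniqueness.* Put $H(z)=\mathbb E[1-e^{-ZZ'}]$ and $Q(z)=\mathbb E[Z^2/S]$. Let $y$ solve (1), and let $z$ be positive with $Q(z)<\infty$. We use concavity of $1-e^{-u}$, then $2ZZ'\le Z^2Y'/Y+Z'^2Y/Y'$, and finally (1):
$$\begin{aligned}H(z)-H(y)&\le\mathbb E\big[e^{-YY'}(ZZ'-YY')\big]\\&\le\mathbb E\big[e^{-YY'}(Z^2Y'/Y-YY')\big]=\frac{Q(z)-Q(y)}\lambda.\end{aligned}\tag{11}$$
The first inequality is strict unless $ZZ'=YY'$ almost surely, which by independence forces $Z=Y$ almost surely. So $y$ is the almost surely unique maximizer of $H-Q/\lambda$. Two solutions therefore agree almost surely, and then everywhere by uniqueness in (4).

*Continuity and limits.* Let $\lambda_k\to\lambda\in[1/\mu_1,\infty)$. Pass to a subsequence along which $y_{\lambda_k}$ converges pointwise. Its first two moments also converge, by domination. The limit either solves (1) or is zero. If it is zero, then $\rho_k\to1$ by (3), and (10) gives $\lambda=1/\mu_1$.

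For $\lambda>1/\mu_1$ the limit is therefore $y_\lambda$, which proves continuity. For $\lambda=1/\mu_1$ there is no solution, so the limit is zero and $\rho_k\to1$. Then $V(\lambda_k)\to\tau$ by (10), using Fatou's lemma if $\mu_2=\infty$.

Finally, let $\lambda_k\to\infty$. If $\mathbb EY_{\lambda_k}$ were bounded along a subsequence, (3) would bound $\mathbb E[S\rho_k(S)]$ away from zero, contradicting (10). Since $\mathbb EY_\lambda^2\le\lambda\mu_1$, we conclude that $V(\lambda)\ge(\mathbb EY_\lambda)^2/\mu_1\to\infty$. ∎

**Symmetric Equilibria.** Let $x$ be a nontrivial symmetric equilibrium. We often suppress the index $n$. Put
$$m_k=\mathbb EX^k,\qquad M=Nm_2,\qquad D=m_2+Nm_1^2 .$$
All the $g_{ik}$ equal one function $g$, whose derivative is
$$\psi(w)=v_1-v_2+v_2(1-m_2w)^N+v_2M(1-w)(1-m_2w)^{N-1}.\tag{12}$$
Thus $\psi(0)=v_1+v_2M$, and
$$1\ge\psi(w)/\psi(0)\ge(1-w)(1-m_2w)^N\ge1-(1+M)w.\tag{13}$$
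Define
$$\lambda_n=\frac{\psi(0)}D,\qquad a=\lambda_nm_1,\qquad\varphi(\xi)=\frac{\mathbb E[X\psi(\xi X)]}{m_1\psi(0)} .$$
Condition (7) becomes
$$x(s)=\min\{1,\,as\,\varphi(x(s))\}.\tag{14}$$
So $r(s)=x(s)/(as)$ is nonincreasing with values in $(0,1]$. Put
$$A_k=\mathbb E[S^kr(S)^k],\qquad R=A_2/A_1,\qquad f=Na^2A_1 .$$
Then $m_k=a^kA_k$, $\lambda_n=1/A_1$ and $M=fR$. The relations $aD=m_1\psi(0)$ and $F_n(s)=(n-1)x(s)m_1$ become the exact identities
$$f(1-v_2R)+a^2R=v_1,\qquad F_n(s)=\tfrac{n-1}{N}\,f\,s\,r(s).\tag{15}$$

We also use the rescaled strategy $y_n=\sqrt M\,x$, for which $M=(N\,\mathbb EY_n^2)^{1/2}$. With $h(u)=\psi(\min\{u/M,1\})/\psi(0)$, condition (14) and the definition of $\lambda_n$ read
$$y_n(s)=\min\big\{\sqrt M,\ \lambda_ns\,\mathbb E[Y_nh(y_n(s)Y_n)]\big\},\tag{16}$$
$$v_2=\lambda_n\Big(\frac1N+\frac{(\mathbb EY_n)^2}{\mathbb EY_n^2}\Big)-\frac{v_1}M.\tag{17}$$
We have $0<h\le1$. If $\bar v>0$ and $M\to\infty$, then (12) shows that $h(u)\to e^{-u}$ locally uniformly.

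**Lemma 2.** *Consider a sequence of nontrivial symmetric equilibria.*

*(i) We have $m_1\to0$ and $x\to0$ pointwise, and $\lambda_n$ is bounded. If $y_n\to0$ pointwise, then $r\to1$ pointwise, $A_1\to\mu_1$ and $A_2\to\mu_2$.*

*(ii) Let $\bar v>0$. Every subsequence has a further subsequence along which $\lambda_n\to\lambda$ and $y_n\to y$ pointwise, with convergence of the first two moments. Either $y\equiv0$ and $\bar v\le\tau$, or $y=y_\lambda$ and $\bar v=V(\lambda)>\tau$.*

*Proof.* (i) By (8), $x(s)^2D\le v_1s$. Hence
$$Nm_1^4\le Nm_2m_1^2=(\mathbb EY_n)^2\le m_2D\le v_1\mu_1 .$$
So $m_1\to0$. By (3), $x\to0$ pointwise and $y_n$ is pointwise bounded. For fixed $s$ and large $n$ we thus have $r(s)=\varphi(x(s))$, and (13) gives
$$r(s)\ge\mathbb E\Big[\frac X{m_1}\,\big(1-x(s)X\big)\Big(1-\frac{y_n(s)Y_n}N\Big)^N\Big].$$
By (3) and Fatou's lemma, $\liminf r(s)>0$. Fatou's lemma again gives $\liminf A_1>0$, so $\lambda_n$ is bounded. If $y_n\to0$, the same display gives $r(s)\to1$, by (3) and dominated convergence. As $r\le1$, the limits of $A_1$ and $A_2$ follow from Fatou's lemma.

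(ii) We have $y_n(s)^2\le Mv_1s/D\le(v_1/v_2)\lambda_ns$. This gives compactness and dominates both moments.

If $y\equiv0$, then $R\to\mu_2/\mu_1$ by (i). Since $a^2=f\lambda_n/N$, identity (15) implies $R(v_2-\lambda_n/N)<1$. Hence $\bar v\le\tau$.

Otherwise $y$ is positive and $M\to\infty$. Taking limits in (16) and (17) gives (1) and $V(\lambda)=\bar v$. ∎

**Proof of Theorem 3.** By Theorem 2 we may assume symmetry.

*Part 1.* By (5), $R\le1/\tau$. So (15) gives $f(1-v_2/\tau)\le v_1$, and both $f$ and $M=fR$ are bounded. Therefore $y_n\to0$. Lemma 2(i) gives $r\to1$, $R\to1/\tau$ and $a\to0$. The claim follows from (15).

*Part 2.* By Lemma 2(ii), $y_n\to0$ and $\mathbb EY_n^2\to0$ along the whole sequence. Again $r\to1$, $R\to1/\tau$ and $a\to0$. Now $1-v_2R\to0$, so (15) forces $f\to\infty$ and gives $F_n(s)\sim sf$. Finally, $f^2R^2/N=\mathbb EY_n^2\to0$, so $f=o(\sqrt n)$.

*Part 3.* Only the second alternative of Lemma 2(ii) is possible. Then (2) follows from
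$$F_n(s)=(n-1)\,y_n(s)\,\mathbb EY_n\big/(N\,\mathbb EY_n^2)^{1/2}.$$

*The converse.* Let $I=[\lambda',\lambda'']\subset(1/\mu_1,\infty)$ be an interval at whose endpoints $V-\bar v$ has strictly opposite signs. We show that for all large $n$ some equilibrium has $\lambda_n\in I$. The argument is of Poincaré–Miranda type.

Take $\mathcal K=\mathcal K_\eta$ from Lemma 1, with $\Lambda=2\lambda''v_1/\bar v$. For $y\in\mathcal K$, define $M=(N\,\mathbb EY^2)^{1/2}$ and $m_2=M/N$. Uniformly on $\mathcal K$, $M$ is of order $\sqrt N$, so $m_2\le1$ for large $n$. Define $\psi$ and $h$ from these values as above. Let $\Phi_n(y,\lambda)$ be the solution of
$$z=\min\{\sqrt M,\ \lambda s\,\mathbb E[Yh(zY)]\},$$
and let $V_n(y,\lambda)$ be the right side of (17) evaluated at $(y,\lambda)$. Both maps are continuous.

We check that $\Phi_n$ maps $\mathcal K\times I$ into $\mathcal K$ for large $n$. The bound $w\psi(w)\le v_1$ gives $uh(u)\le(v_1/v_2)(1+u/M)$ for all $u\ge0$. Since $z\le\sqrt M$,
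$$z(s)^2\le\lambda s\,\frac{v_1}{v_2}\Big(1+\frac{\mathbb EY}{\sqrt M}\Big)\le\Lambda s$$
for large $n$. Moreover, $\Phi_n(y_n,\lambda_n)\to\Phi(y,\lambda)$ whenever $(y_n,\lambda_n)\to(y,\lambda)$ in $\mathcal K\times I$. Compactness and the strict inequality in Lemma 1 then give $\mathbb EZ\ge\eta$ throughout $\mathcal K\times I$, for large $n$.

Let $\sigma$ be the sign of $V(\lambda'')-\bar v$. The self-map
$$(y,\lambda)\mapsto\Big(\Phi_n(y,\lambda),\ \operatorname{proj}_I\big[\lambda-\sigma(V_n(y,\lambda)-v_2)\big]\Big)$$
of $\mathcal K\times I$ has a fixed point $(y_n,\lambda_n)$. Every limit point of these fixed points has the form $(y_\lambda,\lambda)$.

Suppose $\lambda_n=\lambda''$ infinitely often. Along those $n$, the quantity $\sigma(V_n-v_2)$ tends to $|V(\lambda'')-\bar v|>0$. The projection is then eventually below $\lambda''$, a contradiction. The endpoint $\lambda'$ is excluded in the same way.

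So $\lambda_n$ is interior for large $n$, and both (16) and (17) hold. The strategy $x=y_n/\sqrt M$ takes values in $(0,1]$ and has $N\,\mathbb EX^2=M$. It therefore satisfies (7) and is an equilibrium.

If $V$ crosses $\bar v$ at $\lambda$, such intervals lie in every neighborhood of $\lambda$. A diagonal choice gives equilibria with $\lambda_n\to\lambda$, and Lemma 2(ii) yields (2).

A root that is not a crossing is a local extremum of $V$. In that case $\bar v$ is the maximum or minimum of $V$ on some interval with rational endpoints. There are only countably many such values. ∎

**Proof of Theorem 4.** From the proof of Theorem 3(2), we have $F_n(s)\sim sf$, $a\to0$, $R\to1/\tau$, and $f,M\to\infty$. Put $b=a^2MR=a^2fR^2$ and $\Gamma=1-\tau R$. Then
$$a^2\sim\frac f{\mu_1n},\qquad b\sim\frac{\mu_2^2f^2}{\mu_1^3n}\to0,\tag{18}$$
and (15) becomes
$$(1+\delta_n)f\,\Gamma-\delta_nf=v_1+o(1).\tag{19}$$
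It remains to estimate $\Gamma$.

*Step 1: the effect of overlap.* Let $\chi(w)=(1-\psi(w)/\psi(0))/(Mw)$. By (13), $0\le\chi\le1+1/M$. By (12),
$$1-\frac{\psi(w)}{\psi(0)}\ge\frac{v_2M}{\psi(0)}\big(1-(1-m_2w)^{N-1}\big).$$
So $\chi(w_n)\to1$ whenever $w_n>0$ and $Mw_n\to0$. For $0<t\le1/a$, the definitions give
$$\frac{1-\varphi(at)}{bt}=\frac{\mathbb E[S^2r(S)^2\chi(atX)]}{A_2},\qquad MatX\le\frac{btS}R .$$
Hence $1-\varphi(at)\le b't$, where $b'=(1+1/M)b$. By dominated convergence, also $1-\varphi(at_n)\sim bt_n$ whenever $bt_n\to0$.

For $s<1/a$, equation (14) says that $r(s)=\varphi(asr(s))$. Consequently
$$1-r(s)\sim bs\quad\text{uniformly for }0<s\le s_n,\qquad\text{if }as_n<1\text{ and }bs_n\to0.\tag{20}$$
For general $s$, put $\bar s=\min(s,1/a)$. By (14), $\bar s\ge sr(s)\ge\bar s\,\varphi(a\bar s)$. Therefore
$$0\le\bar s-sr(s)\le b'\bar s^2,\qquad0\le\bar s^2-s^2r(s)^2\le2b'\bar s^3.\tag{21}$$

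*Step 2: decomposition.* With $\bar S=\min(S,1/a)$, write
$$d_1=\mu_1-A_1,\qquad d_{\rm cap}=\mathbb E[S^2-\bar S^2],\qquad d_{\rm ov}=\mathbb E[\bar S^2-S^2r(S)^2].$$
The last two terms measure the effects of the intensity cap and of overlap. We have
$$\Gamma=\frac{\mu_1}{A_1}\Big(\frac{d_{\rm cap}+d_{\rm ov}}{\mu_2}-\frac{d_1}{\mu_1}\Big).\tag{22}$$
Now $\mathbb E[S-\bar S]\le a\,\mathbb E[S^2;S>1/a]=o(a)$. By (20), (21) and dominated convergence, $\mathbb E[\bar S-Sr(S)]\sim\mu_2b$. Thus
$$d_1=(\mu_2+o(1))b+o(a).\tag{23}$$

*Step 3: finite third moment.* Here $d_{\rm cap}\le a\,\mathbb E[S^3;S>1/a]=o(a)$. By (20), (21) and dominated convergence, $d_{\rm ov}\sim2\mu_3b$. So
$$\Gamma=\Big(\frac{2\mu_3}{\mu_2}-\frac{\mu_2}{\mu_1}+o(1)\Big)b+o(a).$$
Since $af=\sqrt{bf}/R=O(bf+1)$, relation (18) gives $f\Gamma=(\kappa+o(1))f^3/n+o(1)$. The constant $\kappa$ is positive by Cauchy–Schwarz. By (19) and the definition of $f_n^*$,
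$$(\kappa+o(1))\frac{f^2}n-\frac{v_1+o(1)}f=\delta_n=\kappa\frac{(f_n^*)^2}n-\frac{v_1}{f_n^*}.$$
If $f\ge(1+\epsilon)f_n^*$ along a subsequence, the left side eventually exceeds the right, term by term. If $f\le(1-\epsilon)f_n^*$, it is eventually smaller. Hence $f\sim f_n^*$, which proves part 1.

*Step 4: an a priori bound for $2<\beta\le3$.* The tail assumption gives
$$d_{\rm cap}=\int_{1/a}^\infty2t\,\mathbb P(S>t)\,dt\sim\frac{2C}{\beta-2}\,a^{\beta-2}.$$
As $\mu_3=\infty$, (20) and Fatou's lemma give $d_{\rm ov}/b\to\infty$. By (23), $d_1$ is then negligible in (22), so
$$\Gamma\sim(d_{\rm cap}+d_{\rm ov})/\mu_2 .$$
Whenever $f\ge\omega_n$, (19) gives $\Gamma=O(1/\omega_n)$, and hence $a^{\beta-2}=O(1/\omega_n)$. By (18), in all cases
$$f=O\big(\omega_n+n\,\omega_n^{-2/(\beta-2)}\big).\tag{24}$$
Note also that $b/a$ is of order $(f^3/n)^{1/2}$.

*Step 5: $\beta<3$.* By (24), $f=O(\omega_n)=o(n^{1/3})$, so $b=o(a)$. By (21),
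$$d_{\rm ov}\le2b'\,\mathbb E\bar S^3=O(ba^{\beta-3})=o(d_{\rm cap}).$$
Put $u_n=f/\omega_n$. Using (18), equation (19) becomes
$$\Big(\frac{2C}{(\beta-2)\mu_2\mu_1^{\beta/2-1}}+o(1)\Big)u_n^{\beta/2}-(\theta+o(1))u_n=v_1+o(1).$$
Since $\beta/2>1$, the sequence $u_n$ is bounded, and each limit point is a positive root of the equation in part 2. That root is unique, because the left side of the equation is convex and vanishes at zero.

*Step 6: $\beta=3$.* By (24), $f=O(n^{1/3}\log^{2/3}n)$. So $b/a=O(\log n)$, and $\log(1/a)$ is of order $\log n$. Thus (20) applies with $s_n=1/(a\log^2n)$. Together with (21), it gives
$$(2+o(1))\,b\,\mathbb E[S^3;S\le s_n]\le d_{\rm ov}\le2b'\,\mathbb E\bar S^3 .$$
Both expectations are asymptotic to $3C\log(1/a)$, so $d_{\rm ov}\sim3Cb\log(n/f)$. Also
$$fd_{\rm cap}=O(af)=O(\sqrt{bf})=o(bf\log n+1).$$
With $u_n=f/\omega_n$, equation (19) becomes
$$\Big(\frac{3C\mu_2}{\mu_1^3}+o(1)\Big)\frac{\log(n/f)}{\log n}\,u_n^3-(\theta+o(1))u_n=v_1+o(1).$$
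The ratio of logarithms lies between $2/3-o(1)$ and $1$. So $u_n$ is bounded away from $0$ and $\infty$, which in turn makes the ratio tend to $2/3$. Part 3 follows as in Step 5. ∎

**Proof of Theorem 5.** *Part 1.* With one type, $V(\lambda)=\lambda$. Now let the types be $s_1<s_2$, with positive probabilities $p_1,p_2$. Put $t=y_\lambda(s_2)/y_\lambda(s_1)>1$ and $u=y_\lambda(s_1)^2$. Dividing the two instances of (1) gives
$$\frac{ts_1}{s_2}=\frac{p_1e^{-tu}+p_2te^{-t^2u}}{p_1e^{-u}+p_2te^{-tu}} .$$
As a function of $u$, the numerator has logarithmic derivative below $-t$, and the denominator has logarithmic derivative above $-t$. So the right side strictly decreases from its value $1$ at $u=0$. It follows that $t<s_2/s_1$, and that $t$ determines $u$ and hence $\lambda$.

The map $\lambda\mapsto t$ is thus injective. By the proof of Proposition 1 it is continuous, and it tends to $s_2/s_1$ as $\lambda\downarrow1/\mu_1$, since $\rho\to1$ there. It must therefore be strictly decreasing. Finally,
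$$V(\lambda)=\lambda\,\frac{(p_1+p_2t)^2}{p_1+p_2t^2},$$
and the fraction decreases in $t\ge1$. So $V$ is strictly increasing.

*Part 2.* Let $k=m-2$. Take positive constants $\pi_1,\dots,\pi_k$ and distinct positive constants $\sigma_1,\dots,\sigma_k$, to be chosen below. For small $\epsilon>0$, consider the following distribution and parametrization of $y$.

| Type $s$ | Probability | $y(s)$ |
|---|---|---|
| $\epsilon$ | $p=1-\epsilon-\epsilon^4\sum_j\pi_j$ | $\epsilon^2\ell$ |
| $\epsilon^{-1}$ | $\epsilon$ | $u$ |
| $\sigma_j\epsilon^{-4}$, for $1\le j\le k$ | $\pi_j\epsilon^4$ | $\epsilon^{-2}z_j$ |

On these $m$ types, (1) is the system
$$\begin{aligned}
u&=\lambda\Big[\epsilon p\ell e^{-\epsilon^2u\ell}+ue^{-u^2}+\epsilon\sum_i\pi_iz_ie^{-uz_i/\epsilon^2}\Big],\\
\ell&=\lambda\Big[\epsilon p\ell e^{-\epsilon^4\ell^2}+ue^{-\epsilon^2u\ell}+\epsilon\sum_i\pi_iz_ie^{-\ell z_i}\Big],\\
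z_j&=\lambda\sigma_j\Big[p\ell e^{-\ell z_j}+\epsilon^{-1}ue^{-uz_j/\epsilon^2}+\sum_i\pi_iz_ie^{-z_iz_j/\epsilon^4}\Big].
\end{aligned}$$
Fix $\lambda>1$. As $\epsilon\to0$, this system converges in $C^1$, on compact subsets of the open positive orthant, to
$$u=\lambda ue^{-u^2},\qquad\ell=\lambda u,\qquad z_j=\lambda\sigma_j\ell e^{-\ell z_j}.$$
The limit system has a unique positive solution, with $u=\sqrt{\log\lambda}$ and $\ell=\lambda\sqrt{\log\lambda}$. There the Jacobian of the left side minus the right side is triangular, with positive diagonal entries $2u^2$, $1$ and $1+\ell z_j$.

By the implicit function theorem, the original system has positive solutions converging to this one as $\epsilon\to0$. Each extends to all $s>0$ through (4), and so equals $y_\lambda$ by Proposition 1. In particular $\lambda>1/\mu_1$. Since $\mathbb EY\sim\epsilon\sqrt{\log\lambda}$ and $\mathbb EY^2\to\sum_j\pi_jz_j^2$, we obtain
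$$\frac{\epsilon^2}{V(\lambda)}\to\sum_j\pi_jG_{\sigma_j}(\lambda).\tag{25}$$
Here $G_\sigma(\lambda)=z^2/(\lambda\log\lambda)$, where $z>0$ solves $ze^{\ell z}=\lambda\sigma\ell$ with $\ell=\lambda\sqrt{\log\lambda}$. Using $e^{\ell z}\ge1$ and $e^{\ell z}\ge\ell z$, we find
$$G_\sigma(\lambda)\le\min\Big\{\sigma^2\lambda^3,\frac\sigma{\log\lambda}\Big\},\qquad\lim_{\sigma\to0}\frac{G_\sigma(\lambda)}{\sigma^2}=\lambda^3 .$$

We now choose the constants so that the sum in (25) has $k$ separate peaks. Set $t_0=2$. Given $t_{2j-2}$, put $t_{2j-1}=(6k)^{1/3}t_{2j-2}$. Choose $\sigma_j$, different from its predecessors, so small that
$$G_{\sigma_j}(t_{2j-1})>\tfrac23\sigma_j^2t_{2j-1}^3,$$
and put $\pi_j=3/(\sigma_j^2t_{2j-1}^3)$. Then $\pi_jG_{\sigma_j}$ exceeds $2$ at $t_{2j-1}$ and is at most $1/(2k)$ on $(1,t_{2j-2}]$. Choose $t_{2j}>t_{2j-1}$ so that it is also at most $1/(2k)$ on $[t_{2j},\infty)$.

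The sum in (25) is now at most $1/2$ at $t_0,t_2,\dots,t_{2k}$, and exceeds $2$ at $t_1,t_3,\dots,t_{2k-1}$. Fix $\epsilon$ so small that $V>\epsilon^2$ at the even-indexed points and $V<\epsilon^2$ at the odd-indexed ones. Choose $v_2$ outside the countable exceptional set of Theorem 3, and so close to $\epsilon^2$ that the same inequalities hold with $v_2$ in place of $\epsilon^2$.

Then $v_2>V(t_1)>\tau$. The equation $V=v_2$ has a root in each of the $2k$ intervals $(t_{i-1},t_i)$. It has another in $(1/\mu_1,t_0)$, because $V$ tends to $\tau$ at the left endpoint. By Theorem 3, each of these $2k+1=2m-3$ roots gives a limit of equilibria. These equilibria are strict and symmetric by Theorem 2. ∎

**Proof of Proposition 2.** For any common strategy,
$$\frac{W_n}{n-1}=\mathbb E\,g(XX')-\frac D2\,\mathbb E[X^2/S].\tag{26}$$
The limit in (2) determines $\lambda$, so Lemma 2 gives $\lambda_n\to\lambda$ and $y_n\to y_\lambda$. Therefore
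$$g(XX')\to\bar v\,(1-e^{-Y_\lambda Y_\lambda'}),\qquad DX^2/S\to\bar v\,Y_\lambda^2/(\lambda S).$$
Both sequences are bounded by $v_1$. Hence $W_n/n\to\bar v\,\Omega(\lambda)$, where
$$\Omega(\lambda)=H(y_\lambda)-\frac{Q(y_\lambda)}{2\lambda}.$$

Let $\lambda_1<\lambda_2$, and write $H_i=H(y_{\lambda_i})$ and $Q_i=Q(y_{\lambda_i})$. By (1), the two solutions are not almost surely equal. Applying (11) in both directions gives
$$\frac{Q_2-Q_1}{\lambda_2}<H_2-H_1<\frac{Q_2-Q_1}{\lambda_1}.$$
It follows that $Q_2>Q_1$, and so $H_2>H_1$. Moreover,
$$H_2-Q_2/\lambda_2>H_1-Q_1/\lambda_2>H_1-Q_1/\lambda_1.$$
Since $\Omega$ is the average of $H$ and $H-Q/\lambda$, it is strictly increasing. ∎

**Proof of Proposition 3.** In (26), use $g(w)\le\psi(0)w$, $D\ge Nm_1^2$ and $\mathbb E[X^2/S]\ge c_{\min}m_2$. This gives
$$W_n\le(n-1)\,m_1^2\big[v_1-(c_{\min}/2-v_2)Nm_2\big].\tag{27}$$
If $v_2<c_{\min}/2$, the right side is bounded above uniformly over strategies, because $m_2\ge m_1^2$.

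If $v_2>c_{\min}/2$, choose $s_0$ with $v_2>1/(2s_0)$ and $\pi=\mathbb P(S\ge s_0)>0$. For a fixed $u>0$, let types $s\ge s_0$ play $(u/(\pi N))^{1/4}$, and let the others play zero. By (26),
$$\liminf W_n/n\ge\pi^2\big[v_2(1-e^{-u})-u/(2s_0)\big],$$
which is positive for small $u$. Since $W_n\le v_1n$ always, $W_n^*$ is of order $n$.

Finally, let $v_2<\tau$. The proof of Theorem 3(1) shows that $Nm_1^2\le Nm_2=M$ is bounded in equilibrium. By (27), equilibrium welfare is then bounded above. ∎
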